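# Spatial Branch-and-Bound with Second-Order Relaxations and Verified Upper Bounds Has Logarithmic Smoothed Complexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial branch-and-bound (SBB) algorithms with valid upper bounds are known to terminate under constraint qualifications, but these results do not bound the number of iterations. We give such a bound in the sense of smoothed analysis. Take any problem on the unit box in $\mathbb R^n$ with $p$ inequality and at most $n$ equality constraints, in which all gradients have norm and Lipschitz constant at most one. No convexity, constraint qualification, or second-order condition is assumed. Perturb the linear terms of all functions and the constant terms of the constraints by Gaussian noise with standard deviation $\sigma\le 1/\sqrt{\ln(p+3)}$, and put $\tau=\sigma/\sqrt{\ln(p+3)}$. We analyze a best-first SBB algorithm that uses second-order relaxations and verifies exact feasibility by means of approximate active index sets. For fixed $n$, it solves the perturbed problem to tolerance $\varepsilon$ in an expected number of $O(\tau^{-n/2}\log(1/\varepsilon)+\tau^{-n}\log(1/\tau))$ iterations. Over this problem class, the coefficient of $\log(1/\varepsilon)$ is optimal among deterministic methods based on function values and gradients, up to a factor $O(\ln(p+3)^{n/4})$. If all perturbed constraints are inequalities, a variant has a similar bound that is polynomial in $p$ and independent of the number of unbranched variables.

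**Keywords:** branch-and-bound • feasibility verification • active index sets • cluster problem • smoothed analysis

## 1. Introduction

This article studies how many iterations a spatial branch-and-bound (SBB) algorithm needs to enclose the optimal value of the nonconvex problem

$$
P(B):\qquad v^*:=\min_{x\in B}\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in I,\qquad h_j(x)=0,\ j\in J,
$$

between valid bounds that differ by at most $\varepsilon$. Here $B=[0,1]^n$, the index sets are disjoint, $p=|I|$, and $q=|J|$. We denote the feasible set by $M$ and put $v^*=+\infty$ if $M$ is empty.

Points that are feasible only up to a tolerance need not yield valid upper bounds (Tuy 2010). For this reason, convergent upper bounding procedures have been developed for inequality constraints (Kirst et al. 2015, Kirst and Füllner 2025) and for equality constraints (Füllner et al. 2021). Füllner et al. (2024) handle both types by treating approximately active inequalities as equations. They prove termination if the linear independence constraint qualification holds at the globally minimal points. Their theorem does not say when termination occurs. They point out that slow convergence remains possible, and 28 of their 70 test runs reach the iteration or time limit.

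Worst-case analysis gives a discouraging answer. For functions with Lipschitz gradients, order $\varepsilon^{-n/2}$ evaluations are needed even without constraints (Nemirovski and Yudin 1983). With constraints, no bound in terms of $\varepsilon$ exists at all (see Remark 1).

More favorable estimates come from work on the *cluster problem*, that is, the accumulation of boxes near minimal points (Du and Kearfott 1994, Wechsung et al. 2014, Kannan and Barton 2017). With second-order relaxations, the size of the cluster can stay bounded as $\varepsilon\to0$. These estimates presume growth conditions at the minimal points, depend on the unknown growth constants, and take a sufficiently good upper bound as given. For sufficiently smooth data, nondegeneracy holds for almost all perturbations of the linear objective term and the right-hand sides (Spingarn and Rockafellar 1979). This does not control the constants. Indeed, the expected effort under such perturbations can be infinite (again see Remark 1).

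We therefore use the smoothed analysis of Spielman and Teng (2004). An adversary chooses the problem, its affine terms are slightly perturbed at random, and the expected effort for the *perturbed* problem is measured. Probabilistic bounds are known for binary programs (Beier and Vöcking 2006, Dey et al. 2023), for low-rank quasi-concave minimization (Kelner and Nikolova 2007), and for subdivision methods applied to a polynomial equation (Cucker et al. 2022). We know of no published bound of this kind for SBB on general problems $P(B)$.

### 1.1. Contribution

Let $\sigma$ be the noise level and $\tau=\sigma/\sqrt{\ln(p+3)}$. Items 1 and 2 require normalized data and small Gaussian noise (Assumption 1) as well as second-order lower bounds (Assumption 2). The constants $C$ depend only on $n$ and on the accuracy of the relaxations.

1. We show that a best-first SBB algorithm with verified upper bounds needs at most
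$$C\big(\tau^{-n/2}\log(1/\varepsilon)+\tau^{-n}\log(1/\tau)\big)$$
iterations in expectation (Theorem 1). The bound is uniform over all unperturbed problems, however degenerate, and depends only polylogarithmically on $p$.
2. Our verification step, a modification of the method of Füllner et al. (2024), fails in at most $C\tau^{-n}$ iterations in expectation, whatever the tolerance (Theorem 1).
3. For small $\sigma$ and $\varepsilon\le\sigma^2/C$, every deterministic method based on values and gradients needs $\sigma^{-n/2}\log(1/\varepsilon)/C$ evaluations in expectation on some problem of the class (Theorem 2).
4. Suppose that all perturbed constraints are inequalities and that second-order relaxations require branching on only $n$ variables. For a normalized objective and fixed $n$, a breadth-first variant then solves an expected number of relaxations that is polynomial in $p$, $1/\sigma$, and $\log(1/\varepsilon)$, regardless of the number of other variables (Theorem 3).

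The exponent $n/2$ arises as follows. Each level of the tree has, in expectation, $O(\tau^{-n})$ boxes that nearly satisfy first-order optimality conditions. We prove that on fine levels, apart from a few exceptional boxes, this count controls the *squares* of the local cluster sizes, while only $O(1)$ clusters compete for the global minimum. The Cauchy–Schwarz inequality then gives $\tau^{-n/2}$.

### 1.2. Structure

Section 2 states the model and Section 3 the algorithm. Section 4 counts the boxes on one level of the tree. Section 5 derives the main theorem and the lower bound, Section 6 treats unbranched variables, and Section 7 concludes.

Norms are Euclidean or spectral unless indicated. A box $X$ has midpoint $\operatorname{mid}(X)$ and diagonal length $\mathrm w(X)$. For $F\subseteq\{1,\dots,n\}$, the symbol $\nabla_F$ denotes derivatives with respect to the variables in $F$, and vectors in $\mathbb R^F$ are padded with zeros where needed. For a matrix $D$, put
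$$s(D)=\min_{\|\lambda\|=1}\|D^\top\lambda\|.$$
Thus $s(D)=0$ if $D$ has more rows than columns, and $s(D)=+\infty$ if it has no rows. If $s(D)>0$, the pseudoinverse $D^\dagger$ is a right inverse of norm $1/s(D)$. The letter $C$ denotes positive constants, not always the same, that depend only on $n$ and on the constant $\gamma$ introduced below. We work in exact real arithmetic.

## 2. Perturbed Problems and Lower Bounding Procedures

Put $\theta=\sqrt{\ln(p+3)}>1$, so that $\tau=\sigma/\theta$.

**Assumption 1 (Perturbed Data).** *We have $q\le n$, $0<\sigma\le1/\theta$, and*
$$
f(x)=f^0(x)+c^\top x,\qquad g_i(x)=g_i^0(x)+a_i^\top x+b_i,\qquad h_j(x)=h_j^0(x)+a_j^\top x+b_j. \tag{1}
$$
*The functions $f^0,g_i^0,h_j^0$ are deterministic, and on $B$ their gradients have norm and Lipschitz constant at most one. All entries of $c$, $a_k$, and $b_k$, $k\in I\cup J$, are independent Gaussian variables with mean zero and variance $\sigma^2$.*

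Any functions with Lipschitz gradients can be normalized in this way by scaling. We call $c$ and the $a_k$ the *slopes*. All perturbed gradients are bounded on $B$ by the random integer
$$\Gamma=\big\lceil 1+\max\{\|c\|,\ \|a_k\|: k\in I\cup J\}\big\rceil .$$

**Assumption 2 (Second-Order Lower Bounds).** *There is a constant $\gamma\ge1$ with the following property. For each box $X\subseteq B$, the lower bounding procedure returns a value $\ell(X)\le\inf_{M\cap X}f$ in $\mathbb R\cup\{+\infty\}$. If $\ell(X)$ is finite, it also returns a point $x=x(X)\in X$ with*
$$f(x)\le \ell(X)+\gamma\,\mathrm w(X)^2,\qquad g_i(x)\le\gamma\,\mathrm w(X)^2\ \ (i\in I),\qquad |h_j(x)|\le\gamma\,\mathrm w(X)^2\ \ (j\in J).$$

For example, linearize all functions at $\operatorname{mid}(X)$ and relax each by $\mathrm w(X)^2/8$. The resulting linear program satisfies Assumption 2 with $\gamma=1$. The assumption also covers other relaxations with quadratic pointwise error; see Bompadre and Mitsos (2012) for the $\alpha$BB and McCormick relaxations. The affine terms in (1) cause no relaxation error.

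Boxes are always bisected along their first longest edge. The boxes of a given depth then partition $B$ into congruent boxes. We call this partition a *level* and denote it by $\mathcal X_\delta$, where the *width* $\delta$ is the common diagonal length. All edges in $\mathcal X_\delta$ have length at least $\delta/(2\sqrt n)$, and the width is halved every $n$ levels.

## 3. Feasibility Verification Within an SBB Algorithm

### 3.1. Using Approximate Active Index Sets

For $x\in B$, $F\subseteq\{1,\dots,n\}$, and $\rho>0$, let
$$Y(x,F,\rho)=\{y:\ \|y-x\|\le\rho,\ y_k=x_k\text{ for }k\notin F\}.$$
We use the following standard form of the theorem of Graves (1950).

**Lemma 1.** *Let $Y=Y(x,F,\rho)\subseteq B$, let $G:B\to\mathbb R^m$ be continuously differentiable, and let $e\in\mathbb R^m$. Let $D$ be a matrix with $s(D)>0$ such that $\|\nabla_FG(y)-D\|\le s(D)/2$ on $Y$ and $\|e\|\le\rho\,s(D)/2$. Then there is a vector $d$ with $\|d\|\le2\|e\|$ such that $y=x+D^\dagger d$ lies in $Y$ and $G(y)=G(x)-e$.*

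**Proof.** If $\|d\|\le2\|e\|$, then $x+D^\dagger d\in Y$. On this ball, the map $d\mapsto d-G(x+D^\dagger d)+G(x)-e$ has derivative $(D-\nabla_FG)D^\dagger$, of norm at most $1/2$. It sends $0$ to $-e$. Hence it is a contraction of the ball into itself and has a fixed point. □

For $A\subseteq I$, let $D(x,A,F)$ be the matrix with rows $\nabla_Fh_j(x)$, $j\in J$, and $\nabla_Fg_i(x)$, $i\in A$. Let $\widehat D(x,A,F)$ have the additional row $\nabla_Ff(x)$.

**Algorithm 1 (Feasibility Verification)**

Input: a point $x\in B$ and a radius $\rho>0$.

1. Determine the free variables $F=\{k:\rho\le x_k\le1-\rho\}$.
2. Determine the approximate active index set $A=\{i\in I: g_i(x)+\rho\|\nabla g_i(x)\|+\rho^2/2>0\}$.
3. Put $m=q+|A|$ and $D=D(x,A,F)$. Let $e$ have the entries $h_j(x)$, $j\in J$, and $\max\{g_i(x),0\}$, $i\in A$.
4. If $s(D)\ge2\max\{\sqrt m\,\rho,\ \|e\|/\rho\}$, return $f(x)+\rho\|\nabla f(x)\|+\rho^2/2$. Otherwise, report failure.

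Approximate active index sets are due to Kirst et al. (2015), and their use as systems of equations is due to Füllner et al. (2024). We make three changes. The index set is computed on the region in which the feasible point will be located. An approximately active constraint is held at the value $\min\{g_i(x),0\}$ instead of zero, which keeps the residual of second order. Approximately active box constraints are handled by freezing variables, so they need not hold strictly.

**Proposition 1.** *If Algorithm 1 returns a value $u$, then $Y(x,F,\rho)$ contains a point $y\in M$ with $f(y)\le u$.*

**Proof.** Apply Lemma 1 to $G=(h,g_A)$, or take $y=x$ if $m=0$. Then $y\in B$, $h(y)=0$, and $g_i(y)=\min\{g_i(x),0\}$ for $i\in A$. Taylor's formula gives $g_i(y)\le0$ for $i\notin A$, and $f(y)\le u$. □

### 3.2. The SBB Algorithm

**Algorithm 2 (Best-First SBB)**

Input: problem $P(B)$ and a tolerance $\varepsilon>0$.

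1. Put $\mathcal L=\{B\}$ and $u=+\infty$, and compute $\ell(B)$.
2. While some box in $\mathcal L$ has a lower bound less than $u-\varepsilon$:
   - (a) Select $X\in\mathcal L$ with the smallest lower bound.
   - (b) Apply Algorithm 1 to $x(X)$ and $\rho=\mathrm w(X)$. If it returns a value below $u$, update $u$.
   - (c) Replace $X$ by its two halves. Compute their lower bounds, and raise them to $\ell(X)$ if they are smaller.
3. Return $u$.

Fathomed boxes stay in $\mathcal L$ only to simplify the notation. Because $\mathcal L$ covers $B$, its smallest lower bound never exceeds $v^*$. At termination, therefore, either $u-\varepsilon\le v^*\le u<\infty$, or $u=+\infty$ and $M=\emptyset$.

**Definition 1 (Candidates).** A box $X\in\mathcal X_\delta$ is a *candidate* if it contains a point $x$ with
$$f(x)\le v^*+\gamma\delta^2,\qquad g_i(x)\le\gamma\delta^2\ \ (i\in I),\qquad|h_j(x)|\le\gamma\delta^2\ \ (j\in J).\tag{2}$$
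The number of candidates in $\mathcal X_\delta$ is denoted by $N_\delta$.

Every selected box is a candidate. We next relate candidates to conditions at their midpoints.

**Definition 2 (Critical and Singular Boxes).** Let $\eta>0$.

- A set $A\subseteq I$ is *$\eta$-active* at $x$ if $g_i(x)\le\eta$ for all $i\in I$, $g_i(x)\ge-\eta$ for all $i\in A$, and $|h_j(x)|\le\eta$ for all $j\in J$.
- For such a set $A$, the pair $(A,F)$ is *$\eta$-critical* at $x$ if $s(\widehat D(x,A,F))\le\eta$. It is *$\eta$-singular* at $x$ if $s(D(x,A,F))\le\eta$.
- A set $F$ is *admissible* for $X\in\mathcal X_\delta$ if $\operatorname{mid}(X)_k$ is within $2\delta$ of $\{0,1\}$ for every $k\notin F$.
- A box is $\eta$-critical ($\eta$-singular) if some pair $(A,F)$ with admissible $F$ is $\eta$-critical ($\eta$-singular) at its midpoint.

A given set $F$ is admissible for at most $C\delta^{-|F|}$ boxes of $\mathcal X_\delta$.

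**Lemma 2.** *There is a constant $K=K(n,\gamma)$ such that every candidate in $\mathcal X_\delta$ is $K\Gamma\delta$-critical, and every selected box in $\mathcal X_\delta$ on which Algorithm 1 fails is $K\Gamma\delta$-singular.*

**Proof.** Let $x\in X$ satisfy (2), with $x=x(X)$ in the second case. Let $F,A,m,e$ be as in Algorithm 1 with $\rho=\delta$. Then $F$ is admissible. For $i\in A$, we have $g_i(x)>-\Gamma\delta-\delta^2/2$. Function values vary by at most $\Gamma\delta$ on $X$, and $\delta\le\sqrt n$. Thus $A$ is $C\Gamma\delta$-active at $\operatorname{mid}(X)$.

If the matrix in question has more rows than columns, nothing remains to be shown. Otherwise, it has at most $n$ rows, $\|e\|\le\sqrt n\gamma\delta^2$, and its value of $s$ varies by at most $\sqrt n\,\delta$ on $X$. Failure of Algorithm 1 then implies $s(D(x,A,F))<2\sqrt n\gamma\delta$, which proves the second claim.

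For the first claim, suppose that $s(\widehat D(x,A,F))\ge2(2+\sqrt n)\gamma\delta$. Apply Lemma 1 to $(f,h,g_A)$ with residual $(2\gamma\delta^2,e)$. As in Proposition 1, this gives a point $y\in M$ with $f(y)=f(x)-2\gamma\delta^2<v^*$, a contradiction. □

The value $s(\widehat D)$ can be expressed through approximate multipliers.

**Lemma 3.** *Let $s(D)>0$, and let $\widehat D$ arise from $D$ by adding the row $d=D^\top\lambda+\xi$, where $D\xi=0$. Put $\Lambda=1+\|\lambda\|$. Then $\|\lambda\|\le\|d\|/s(D)$ and $s(\widehat D)\le2\|\xi\|/\Lambda$. If $s(\widehat D)\le s(D)/2$, then also $\|\xi\|\le2\Lambda\,s(\widehat D)$.*

**Proof.** We have $\|\alpha d+D^\top\beta\|^2=\alpha^2\|\xi\|^2+\|D^\top(\alpha\lambda+\beta)\|^2$. The choices $(\alpha,\beta)=(1,0)$ and $(1,-\lambda)$ give the first two claims. For the last, let $(\alpha,\beta)$ be a unit vector attaining $s(\widehat D)$. Then $\|\alpha\lambda+\beta\|\le1/2$, so $1\le|\alpha|+\|\beta\|\le|\alpha|\Lambda+1/2$. Now use $|\alpha|\,\|\xi\|\le s(\widehat D)$. □

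## 4. Counting the Boxes on One Level

Assumption 1 is in force throughout this section.

### 4.1. Probabilities at a Fixed Point

For later use, Lemmas 4 and 5 also allow one slope to have variance $2\sigma^2$ in each entry. Fix $x\in B$. The constraint values at $x$ are independent Gaussian variables with standard deviations at least $\sigma$. Conditionally on these values, the gradients of all functions at $x$ are independent Gaussian vectors. The eigenvalues of their covariance matrices are at least $\sigma^2/(1+\|x\|^2)\ge\sigma^2/(n+1)$.

The first lemma explains the weak dependence on $p$: if many constraints are likely to be nearly active, then one of them is likely to be violated. The same mechanism underlies anti-concentration bounds for Gaussian maxima (Chernozhukov et al. 2015).

**Lemma 4.** *Let $0\le k\le n+1$, $0<\eta\le\tau$, and $\eta_1,\dots,\eta_k\in[\eta,\tau]$. Summing over all tuples of distinct indices $i_1,\dots,i_k\in I$, we have*
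$$\sum\ \mathbb P\Big(g_i(x)\le\eta\ \forall i,\ \ |h_j(x)|\le\eta\ \forall j,\ \ g_{i_l}(x)\ge-\eta_l\ \forall l\Big)\le C\Big(\frac\eta\tau\Big)^q\prod_{l=1}^k\frac{\eta_l}\tau .$$

**Proof.** The equality constraints contribute a factor of at most $(\eta/\sigma)^q$. Put $\pi_i=\mathbb P(g_i(x)>\eta)$. We claim that
$$\mathbb P(-\eta_l\le g_i(x)\le\eta)\le C\,\frac{\eta_l}{\tau}\Big(\pi_i+\frac1{p+3}\Big).\tag{3}$$
After standardization, the interval becomes $[z-\Delta,z]$ with $\Delta\le2\eta_l/\sigma\le2/\theta$, and $\pi_i$ is the standard normal tail at $z$. Let $\phi$ be the standard normal density.

- If $z\le1$, then $\phi\le C\pi_i$ everywhere.
- If $1<z\le2\theta+2$, then on the interval $\phi\le e^{z\Delta}\phi(z)\le 2e^8z\pi_i\le C\theta\pi_i$, by the Mills ratio bound.
- If $z>2\theta+2$, then on the interval $\phi\le\phi(2\theta)\le1/(p+3)$.

This proves (3). Let $S=\sum_i\pi_i$. The inequalities outside a given tuple all satisfy $g_i(x)\le\eta$ with probability at most $e^{k-S}$. Summing (3) over the tuples leaves the factor $(S+1)^ke^{k-S}\le C$. □

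**Lemma 5.** *Fix $F$, put $\nu=|F|$, and let $\eta>0$.*

(a) *The probability that some pair $(A,F)$ is $\eta$-critical at $x$ is at most $C(\eta/\tau)^\nu$.*

(b) *The probability that some pair $(A,F)$ is $\eta$-singular at $x$ is at most $C(\eta/\tau)^{\nu+1}$.*

(c) *Let $\eta\le\kappa\le\tau$ and $R\ge1$. Consider the event that $\|\nabla f(x)\|\le R$ and that some $\eta$-critical pair $(A,F)$ at $x$ satisfies*
$$g_i(x)\ge-\kappa\ \text{ for some }i\in I\setminus A\qquad\text{or}\qquad s(D(x,A,F))\le\kappa.\tag{4}$$
*Its probability is at most $CR^n\tau^{-2n-1}\eta^\nu\kappa$.*

**Proof.** We may assume $\eta\le\tau$. Consider a matrix formed by $k$ of the gradients $\nabla_F$, where $1\le k\le\nu$. If its value of $s$ is at most $t$, then some row is within $\sqrt k\,t$ of the span of the others. This span has codimension at least $\nu-k+1$. Hence, conditionally on the constraint values,
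$$\mathbb P(s\le t)\le C(t/\sigma)^{\nu-k+1}.\tag{5}$$

(a) Put $m=q+|A|$. For each $m<\nu$, Lemma 4 and (5) give the bound $C(\eta/\tau)^m(\eta/\sigma)^{\nu-m}$. If $m\ge\nu$, then $A$ has an $\eta$-active subset of size $\max\{\nu-q,0\}$, and Lemma 4 alone suffices.

(b) The case $m=0$ cannot occur. For $1\le m\le\nu$, we obtain $C(\eta/\tau)^m(\eta/\sigma)^{\nu-m+1}$. For $m>\nu$, we pass to a subset of size $\max\{\nu+1-q,0\}$.

(c) For the first alternative in (4), repeat the proof of (a) with one more index in Lemma 4. This adds the factor $\kappa/\tau$.

For the second alternative, write $D=D(x,A,F)$. The case $s(D)\le2\eta$ is covered by (b). So let $2\eta<s(D)\le\kappa$, which implies $1\le m\le\nu$. By Lemma 3, the projection of $\nabla_Ff(x)$ onto the $(\nu-m)$-dimensional kernel of $D$ has norm at most $4R\eta/s(D)$. The vector $c$ is independent of the constraints. Hence, given the constraint values, the case $t/2<s(D)\le t$ has probability at most
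$$C\Big(\frac t\sigma\Big)^{\nu-m+1}\Big(\frac{R\eta}{t\sigma}\Big)^{\nu-m}=C\,\frac t\sigma\Big(\frac{R\eta}{\sigma^2}\Big)^{\nu-m}.$$
Sum over $t=\kappa,\kappa/2,\dots$, and then over $A$ by Lemma 4. □

### 4.2. A Bound for All Levels

**Proposition 2.** *Let $K'\ge1$ depend only on $n$ and $\gamma$. The expected number of $K'\Gamma\delta$-critical boxes in $\mathcal X_\delta$ is at most $C\tau^{-n}$. The expected number of $K'\Gamma\delta$-singular boxes is at most $C\delta\tau^{-n-1}$. In particular, $\mathbb EN_\delta\le C\tau^{-n}$.*

**Proof.** For a slope $a$, let $\mathbb P_a$ be the distribution in which the variance of $a$ is doubled. Then $d\mathbb P/d\mathbb P_a=2^{n/2}e^{-\|a\|^2/(4\sigma^2)}$. If $\Gamma=k$, some slope has norm greater than $k-2$. There are at most $(n+1)e^{\theta^2}$ slopes, and $\sigma^{-2}\ge\theta^2\ge1$. For every event $E$ and every $k\ge4$, it follows that
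$$\mathbb P(E\cap\{\Gamma=k\})\le Ce^{-(k-2)^2/4}\max_a\mathbb P_a(E).\tag{6}$$

Apply Lemma 5(a) with $\eta=K'k\delta$ and sum over $k$, using (6) for $k\ge4$. For a fixed box and a fixed set $F$, a $K'\Gamma\delta$-critical pair then exists with probability at most $C(\delta/\tau)^{|F|}$. Likewise, a singular pair exists with probability at most $C(\delta/\tau)^{|F|+1}$. Multiply by $C\delta^{-|F|}$ and sum over $F$. The last claim follows from Lemma 2. □

Taking the sure event in (6) also gives, for $R\ge1$,
$$\mathbb P(\Gamma>R)\le Ce^{-R^2/C}.\tag{7}$$

### 4.3. A Second Moment Inequality

Proposition 2 uses only local optimality. The next lemma exploits global optimality and needs no smoothness. Its proof combines the change of variables of Minty (1962) with the fact that polar ellipsoids have reciprocal volumes. Volume products are used in a related way in polytope approximation (Arya et al. 2012).

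**Lemma 6.** *Let $\varphi$ be a real lower semicontinuous function on a nonempty compact set $M'\subseteq B$, and let $t>0$. Let $Q$ be a closed set of diameter at most $r$, where $r\ge\delta$. For $c\in\mathbb R^n$, put*
$$S(c)=\Big\{y\in M'\cap Q:\ \varphi(y)+c^\top y\le t+\min_{x\in M'}\big(\varphi(x)+c^\top x\big)\Big\}.$$
*Let $N(c)$ be the number of boxes of $\mathcal X_\delta$ within distance $\delta$ of $S(c)$. Then every cube $W$ with edge length $\omega$ satisfies*
$$\int_WN(c)^2\,dc\le C\Big(\omega+\frac{rt}{\delta^2}\Big)^n.\tag{8}$$
*If $c$ has independent centered Gaussian entries with standard deviation $\sigma'$, then*
$$\mathbb E\,N(c)^2\le C\Big(1+\frac{rt}{\sigma'\delta^2}\Big)^n.\tag{9}$$

**Proof.** Define the compact convex sets
$$U(c)=\operatorname{conv}S(c)+\{z:\|z\|\le2\delta\}-\frac{\delta^2}{t}\,c,$$
which are empty if $S(c)$ is, and put $V(z)=\{c: z\in U(c)\}$. After a common translation, the boxes counted by $N(c)$ lie in $U(c)$. Hence $N(c)\le C\delta^{-n}\operatorname{vol}U(c)$.

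For $y\in S(c)$ and $y'\in S(c')$, adding the two optimality inequalities gives $(c-c')^\top(y-y')\le2t$. This extends to the convex hulls. For $z\in U(c)$ and $z'\in U(c')$, we obtain
$$(c-c')^\top(z-z')\le2t+4\delta\|c-c'\|-\frac{\delta^2}t\|c-c'\|^2\le6t.\tag{10}$$

Let $U(c)\neq\emptyset$. By the theorem of John (1948), $U(c)$ contains an ellipsoid $o+E$, with $E$ centered at the origin, such that $\operatorname{vol}U(c)\le n^n\operatorname{vol}E$. Let $z\in o+E/2$. Then $z+E/2\subseteq U(c)$. By (10), every $c'\in V(z)$ satisfies $c-c'\in12t\,E^\circ$, where $E^\circ$ is the polar ellipsoid. The product $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $n$, so
$$\operatorname{vol}U(c)\cdot\operatorname{vol}V(z)\le Ct^n.\tag{11}$$

Let $H$ be the Borel set of pairs $(z,c)$ with $c\in W$ and $z\in U(c)$ that satisfy (11). We have shown that its section at $c\in W$ has volume at least $(2n)^{-n}\operatorname{vol}U(c)$. Its section at $z$ lies in $V(z)$. Fubini's theorem and (11) give
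$$\int_W(\operatorname{vol}U(c))^2\,dc\le C\iint_H\operatorname{vol}U(c)\,dc\,dz\le Ct^n\operatorname{vol}\bigcup_{c\in W}U(c).$$
The union has diameter at most $5r+\sqrt n\,\omega\delta^2/t$. Multiplying by $C\delta^{-2n}$ proves (8).

For (9), tile $\mathbb R^n$ by cubes with edge length $\sigma'$. The maxima of the density on these cubes sum to at most $C(\sigma')^{-n}$. □

### 4.4. The Sharp Bound for Fine Levels

Candidates contain only approximately feasible points. Restoring feasibility changes the objective by an amount proportional to the multipliers, which may be large. A direct application of (9) would therefore lose a power of the multipliers. We instead apply (8) locally, on cubes whose size is proportional to the multipliers, so that this loss cancels.

**Proposition 3.** *There is a constant $c_0=c_0(n,\gamma)\in(0,1)$ such that $\mathbb EN_\delta\le C\tau^{-n/2}$ for all levels with $\delta\le\delta_0:=c_0\tau^{16n+8}$.*

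**Proof.** Choose a level $\mathcal X_r$ with $\delta^{1/2}\le r\le2\delta^{1/2}$, and call its boxes *cells*. With $K$ from Lemma 2, put
$$\kappa=\delta^{1/4},\qquad R=\delta^{-1/(16n)},\qquad\eta=KR\delta .$$
Then $\kappa\le\tau$ and $\eta\le Kr$. By the choice of $c_0$, we can make $Rr/\kappa$ smaller than any prescribed constant. We use this without further mention.

*Step 1: Exceptional candidates.* By (7), the event $\Gamma>R$ contributes at most $C\delta^{-n}e^{-R^2/C}\le C$ to $\mathbb EN_\delta$.

If $\Gamma\le R$, every candidate $X$ has an $\eta$-critical pair $(A,F)$ at its midpoint, with admissible $F$. Call $X$ *exceptional* if, for some such pair, (4) holds at $\operatorname{mid}(X)$, or $\operatorname{mid}(X)_k$ is within $\kappa$ of $\{0,1\}$ for some $k\in F$. For fixed $F$, the latter condition concerns at most $C\kappa\delta^{-|F|}$ boxes. By Lemma 5(a) and (c), the expected number of exceptional candidates is at most
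$$CR^{2n}\tau^{-2n-1}\kappa=C\delta^{1/8}\tau^{-2n-1}\le C.$$
Call a candidate *regular* if $\Gamma\le R$ and it is not exceptional. Let $N_Q$ be the number of regular candidates in the cell $Q$. It remains to bound $\mathbb E\sum_QN_Q$.

*Step 2: Properties of regular candidates.* Let $X\subseteq Q$ be regular, with pair $(A,F)$, and put $x_Q=\operatorname{mid}(Q)$. Constraint values vary by at most $Rr$ on $Q$. Therefore
$$A=\{i:\ g_i(x_Q)\ge-\kappa/2\},\qquad F=\{k:\ \kappa/2\le(x_Q)_k\le1-\kappa/2\}.$$
In particular, $A$, $F$, and $D_Q:=D(x_Q,A,F)$ are determined by $Q$ and the constraints. They depend neither on $X$ nor on $c$. Because (4) fails, $D_Q$ has at most $n$ rows and $s(D_Q)\ge\kappa/2$. Write
$$\nabla_Ff(x_Q)=D_Q^\top\lambda(c)+\xi(c),\qquad D_Q\,\xi(c)=0,\qquad\Lambda(c)=1+\|\lambda(c)\|.$$
We have $s(\widehat D(x_Q,A,F))\le\eta+\sqrt{n+1}\,r\le Cr\le s(D_Q)/2$. Thus Lemma 3 gives
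$$\Lambda(c)\le3R/\kappa,\qquad\|\xi(c)\|\le C\Lambda(c)\,r.\tag{12}$$

Let $x\in X$ satisfy (2). Let $e$ have the entries $h_j(x)$, $j\in J$, and $\max\{g_i(x),0\}$, $i\in A$, so that $\|e\|\le C\delta^2$. The set $Y(x,F,\delta)$ lies in $B$ and within distance $2r$ of $x_Q$. Hence Lemma 1 applies to $(h,g_A)$ with the matrix $D_Q$. It gives a point $y=x+D_Q^\dagger d$ with $\|d\|\le C\delta^2$ and $\|y-x\|\le\delta$. If $D_Q$ has no rows, take $y=x$.

For $i\notin A$, we have $g_i(y)\le-\kappa+2R\delta<0$. Thus $y\in M$. Moreover,
$$f(y)-f(x)\le\nabla_Ff(x_Q)^\top D_Q^\dagger d+2r\|D_Q^\dagger d\|\le\lambda(c)^\top d+\frac{4r}\kappa\|d\|\le\Lambda(c)\|d\|.$$
We conclude that
$$X\text{ is within distance }\delta\text{ of a point }y\in M\text{ with }f(y)\le v^*+C\Lambda(c)\delta^2.\tag{13}$$

*Step 3: The second moment within a cell.* Fix the perturbed constraints and the cell $Q$, so that only $c$ is random. For each $L\in\{1,2,4,\dots\}$, tile $\mathbb R^n$ by half-open cubes with edge length $Lr$. Call such a cube $W$ *occupied* if it contains a point $c$ with $N_Q(c)>0$ and $L\le\Lambda(c)<2L$.

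Let $W$ be occupied, with such a point $c$, and let $c'\in W$. Then
$$\|\lambda(c')-\lambda(c)\|\le2\sqrt nLr/\kappa\le L/2,\qquad\|\xi(c')-\xi(c)\|\le\sqrt nLr.$$
We note three facts.

- (i) We have $L/2\le\Lambda(c')<5L/2$. Hence every point lies in at most three occupied cubes.
- (ii) For the slope $c'$, the cell $Q$ is $K'\Gamma r$-critical, with a constant $K'=K'(n,\gamma)$. Indeed, (12) and Lemma 3 give $s(\widehat D(x_Q,A,F))\le2\|\xi(c')\|/\Lambda(c')\le Cr$. The set $F$ is admissible for $Q$. The set $A$ is $(\eta+\Gamma r)$-active at $x_Q$, because $\Gamma$ bounds the constraint gradients for every value of the objective slope.
- (iii) The Gaussian density varies on $W$ by at most a constant factor. Indeed, $\|c\|\le R$, and $W$ has diameter at most $CR\delta^{1/4}$ by (12). The logarithm of the density thus varies by at most $CR^2\delta^{1/4}/\sigma^2\le C\delta^{1/8}/\sigma^2\le C$.

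Apply (8) with $M'=M$, $\varphi=f^0$, and $t=CL\delta^2$ to the closed $\delta$-neighborhood of $Q$. By (13),
$$\int_{W\cap\{L\le\Lambda<2L\}}N_Q(c')^2\,dc'\le C(Lr)^n=C\operatorname{vol}W.$$
By (iii), this inequality persists, with another constant, for the Gaussian measure. Summing over the occupied cubes and using (i) and (ii) yields
$$\mathbb E\,N_Q^2\le C\,\mathbb P(Q\text{ is }K'\Gamma r\text{-critical}).$$
This holds conditionally on the constraints, and hence also unconditionally. Proposition 2, applied to the level $\mathcal X_r$, gives
$$\mathbb E\sum_QN_Q^2\le C\tau^{-n}.\tag{14}$$

*Step 4: Few cells contribute.* Let $Z$ be the number of cells with $N_Q>0$. By (12) and (13), each such cell is within distance $r$ of a point of $M$ whose objective value is at most $v^*+t$, where $t=CR\delta^{7/4}$. Condition on the constraints, and apply (9) to the level $\mathcal X_r$ and the set $B$. Because $t/(\sigma r^2)\le CR\delta^{3/4}/\sigma\le C$, we obtain $\mathbb EZ\le\mathbb EZ^2\le C$. Finally, by (14),
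$$\mathbb E\sum_QN_Q\le(\mathbb EZ)^{1/2}\Big(\mathbb E\sum_QN_Q^2\Big)^{1/2}\le C\tau^{-n/2}.\qquad\square$$

## 5. Complexity of the SBB Algorithm

### 5.1. The Expected Number of Iterations

We now sum over the levels to obtain the main result.

**Theorem 1 (Smoothed Complexity of Algorithm 2).** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$. Almost surely, Algorithm 2 terminates and either proves $M=\emptyset$ or returns a number $u$ with $u-\varepsilon\le v^*\le u$. Its number $T$ of iterations satisfies*
$$\mathbb ET\le C\Big(\tau^{-n/2}\log\frac1\varepsilon+\tau^{-n}\log\frac1\tau\Big).$$
*The expected number of iterations in which Algorithm 1 fails is at most $C\tau^{-n}$. The constant $C$ depends only on $n$ and $\gamma$.*

**Proof.** Correctness was shown in Section 3.2. Each box is selected at most once. Put $\delta_1=\min\{\delta_0,\ \varepsilon^2/(\gamma+2)^2\}$.

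There are at most $C\log(1/\tau)$ levels with $\delta>\delta_0$. By Proposition 2, each contributes at most $C\tau^{-n}$ to $\mathbb ET$. There are at most $C\log(1/\varepsilon)$ levels with $\delta_1<\delta\le\delta_0$. By Proposition 3, each contributes at most $C\tau^{-n/2}$.

Now let a box $X$ of width $\delta\le\delta_1$ be selected. If Algorithm 1 succeeds and $\Gamma\le\delta^{-1/2}$, then afterward
$$u\le\ell(X)+\gamma\delta^2+\Gamma\delta+\delta^2/2\le\ell(X)+\varepsilon.$$
All lower bounds in $\mathcal L$ are at least $\ell(X)$, so this iteration is the last one. By Lemma 2, Proposition 2, and (7), the expected number of other selected boxes of width $\delta$ is at most
$$C\delta\tau^{-n-1}+C\delta^{-n}\,\mathbb P(\Gamma>\delta^{-1/2})\le C\delta\tau^{-n-1}.$$
The sum over all levels with $\delta\le\delta_1$ is at most $C$. This proves the bound on $\mathbb ET$, and with it almost sure termination.

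The expected number of failures on the level $\mathcal X_\delta$ is at most $C\min\{\delta^{-n},\delta\tau^{-n-1}\}$. Summing separately over $\delta\ge\tau$ and $\delta<\tau$ gives $C\tau^{-n}$. □

### 5.2. A Lower Bound

With the linear relaxation from Section 2, Algorithm 2 evaluates the functions and their gradients at three points per iteration. We show that no method of this kind has a better leading term for fixed $p$, even if it knows the perturbation. The proof uses the classical device of hiding a bump between the evaluation points (Nemirovski and Yudin 1983, Bachoc et al. 2021).

**Theorem 2 (Lower Bound).** *Let $I=J=\emptyset$, $\sigma\le1/400$, and $\varepsilon\le\sigma^2/(2^{14}n)$. Consider a deterministic method that knows $c$ and accesses $f^0$ only through values and gradients at points. Suppose that, for every $f^0$ as in Assumption 1, it returns an interval of length at most $\varepsilon$ containing $v^*$. Then there is such an $f^0$, independent of the method and of $\varepsilon$, for which the expected number of evaluations is at least $\sigma^{-n/2}\log(1/\varepsilon)/C$.*

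**Proof.** Put $\beta=\sigma/(2\sqrt n)$ and $f^0(x)=\frac\beta2\|x-\operatorname{mid}(B)\|^2$. With probability at least $1/C$, we have $\|c\|_\infty\le\beta/4$. In this case $f(x)=v^*+\frac\beta2\|x-x^*\|^2$ for some $x^*\in[1/4,3/4]^n$.

Let $r$ be a power of two with $\sqrt{\varepsilon/\beta}\le r\le1/8$, and put $\rho=7\sqrt\beta\,r\le r/4$. The shell $\{x: r<\|x-x^*\|<2r\}$ lies in $B$ and contains at least $\beta^{-n/2}/C$ disjoint closed balls of radius $\rho$. Suppose that one of them, with center $z$, contains no evaluation point. Let
$$\psi(x)=\frac{\rho^2}{16}\max\Big\{0,\ 1-\frac{\|x-z\|^2}{\rho^2}\Big\}^2 .$$
Its gradient has norm at most $\rho/4$ and Lipschitz constant $1/2$. Hence $f^0-\psi$ satisfies Assumption 1, and the method returns the same interval for it. But the optimal value for $f^0-\psi$ is at most
$$v^*+2\beta r^2-\tfrac{49}{16}\beta r^2<v^*-\varepsilon,$$
a contradiction.

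The shells are disjoint, and their number is at least $\frac12\log_2(\beta/\varepsilon)-3\ge\frac14\log_2(1/\varepsilon)$. □

**Remark 1.** The slopes of the constraints must be perturbed. Suppose that the only constraint function is a small constant $b>0$. By the bump argument, a proof of infeasibility requires an evaluation in every ball of radius $5\sqrt b$ contained in $B$. This takes at least $b^{-n/2}/C$ evaluations, whatever the tolerance. If $b$ is centered Gaussian and $n\ge2$, the expected effort is infinite.

## 6. Extension to Problems with Many Unbranched Variables

Often only a few variables require branching. Let $\Omega\subseteq B\times\mathbb R^{n'}$ be a nonempty compact set with points $y=(x,z)$, where $n'$ is arbitrary. The set $\Omega$ is not perturbed and may encode, for example, linear equations and convex constraints. We minimize $f$ over $\Omega$ subject to $g_i\le0$, $i\in I$. The following assumption replaces Assumptions 1 and 2.

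**Assumption 3 (Reduced Space).** *The functions $f^0$ and $g_i^0$ are continuous on $\Omega$, and $|f^0|\le1$. They are perturbed by Gaussian affine functions of $x$ as in (1), with $0<\sigma\le1$. For each box $X\subseteq B$, continuous functions $f_X$ and $g_{i,X}$ are available on $\Omega_X=\{y\in\Omega:x\in X\}$ such that $f-f_X$ and $g_i-g_{i,X}$ take values in $[0,\gamma\,\mathrm w(X)^2]$.*

Suppose that $\Omega$ is convex and that all functions become convex when $\|x\|^2$ is added. Then the $\alpha$BB underestimators (Adjiman et al. 1998) have this accuracy with $\gamma=1$, and all subproblems below are convex. After scaling, this covers quadratic programs over polytopes with $n$ negative eigenvalues. These are NP-hard already for $n=1$ (Pardalos and Vavasis 1991), and the approximation scheme of Vavasis (1992) solves order $\varepsilon^{-n/2}$ convex problems.

Upper bounds are now obtained by restricting the right-hand side, as in Kirst and Füllner (2025).

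**Algorithm 3 (Breadth-First SBB)**

Start with $\mathcal L=\{B\}$ and $u=+\infty$, and repeat the following steps.

1. Let $\delta$ be the common width of the boxes in $\mathcal L$, and put $t=\gamma\delta^2$.
2. For each $X\in\mathcal L$, compute $\ell(X)=\min\{f_X(y):y\in\Omega_X,\ g_{i,X}(y)\le0\ \forall i\}$. Solve the same problem with right-hand sides $-t$. If it has a solution $y$, put $u=\min\{u,f(y)\}$.
3. Delete all boxes with $\ell(X)=+\infty$ or $\ell(X)>u$.
4. Stop if no remaining box has $\ell(X)<u-\varepsilon$. Otherwise, bisect all remaining boxes.

**Theorem 3 (Reduced-Space Complexity).** *Let Assumption 3 hold, let $0<\varepsilon\le1/2$, and put $H=\sqrt{p+1}/\sigma$. Almost surely, Algorithm 3 either proves infeasibility or finds an exactly feasible point with objective value at most $v^*+\varepsilon$. The expected number of boxes it processes is at most*
$$C\,H^{(n+1)/2}\log(H/\varepsilon),$$
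*where $C$ depends only on $n$ and $\gamma$, and not on $n'$.*

**Proof.** The points that define $u$ are feasible, and a box containing the $x$-part of a globally minimal point is never deleted. This proves correctness at termination.

Fix a level. Let $N$ be the number of boxes left after step 3, with $N=0$ if the level is not reached. Let $v(\zeta)$ be the optimal value under the constraints $g_i\le\zeta$.

After step 2, we have $u\le v(-t)+t$. To see this, assume $v(-t)<\infty$ and take a minimal point for $v(-t)$. If its box is in $\mathcal L$, the restricted problem on that box gives the claim. Otherwise, an ancestor $X$ was deleted, so $u<\ell(X)\le v(-t)$. It follows that, for each remaining box $X$, the solution $y\in\Omega_X$ of the relaxation satisfies
$$g_i(y)\le t\ \ (i\in I),\qquad f(y)\le\ell(X)+t\le v(-t)+2t.\tag{15}$$
If $p=0$, then (9) gives $\mathbb EN^2\le CH^n$, and the algorithm stops once $2t\le\varepsilon$. So let $p\ge1$.

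*The second moment of $N$.* Let $\bar a$ be the mean of the $p+1$ slopes, and let $\bar b$ be the mean of the $b_i$. These means are independent of each other and of all deviations from them. The entries of $\bar a$ have standard deviation $1/H$, and the density of $\bar b$ is at most $H$.

Put $\bar v=\min\{v(-t),\max_\Omega f\}$, and consider the improvement function (compare Schwarze et al. 2025)
$$\Psi(y)=\max\big\{f(y)-\bar v,\ \max_ig_i(y)+t\big\}.$$
It is nonnegative on $\Omega$ and at most $2t$ at the points in (15). For $\mu\in\mathbb R$, put
$$\Psi_\mu(y)=\max\big\{f(y)-\mu,\ \max_ig_i(y)+t-\bar b\big\},$$
so that $\Psi=\Psi_{\bar v+\bar b}+\bar b$. For fixed $\mu$ and fixed deviations, $\Psi_\mu$ does not depend on $\bar b$, and it is the sum of a fixed function and $\bar a^\top x$.

Let $N_\mu$ count the boxes $X\in\mathcal X_\delta$ for which $\Omega_X$ contains a point with $\Psi_\mu\le\min_\Omega\Psi_\mu+4t$. After minimizing over $z$, Lemma 6 applies to $N_\mu$ as a function of $\bar a$.

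Suppose that $N>0$, and choose $\mu\in t\mathbb Z$ within $t$ of $\bar v+\bar b$. Then $|\Psi_\mu+\bar b-\Psi|\le t$, and hence
$$N\le N_\mu,\qquad-t\le\bar b+\min_\Omega\Psi_\mu\le3t,\qquad|\mu|\le1+t+\|\bar a\|_1+\|c-\bar a\|_1+|\bar b|.$$
Let $E_\mu$ be the event that the last two conditions hold. The first of these confines $\bar b$ to an interval of length $4t$. Integrating over $\bar b$ and then using (9) gives $\mathbb E[N_\mu^2\mathbf 1_{E_\mu}]\le CtH^{n+1}$.

For $|\mu|\ge C$, the last condition forces one of $|\bar b|$, $\|\bar a\|_1$, and $\|c-\bar a\|_1$ to exceed $|\mu|/4$. In each case we gain a factor $Ce^{-\mu^2/C}$. It comes, respectively, from the density of $\bar b$, from the sum over cubes in the proof of (9), and from the tail of $c-\bar a$. Because $t\le\gamma n$,
$$\mathbb EN^2\le\sum_{\mu\in t\mathbb Z}CtH^{n+1}e^{-\mu^2/C}\le CH^{n+1}.\tag{16}$$

*The probability of continuing.* Let $t\le\varepsilon/4$, and suppose that the algorithm continues past this level. Then some remaining box satisfies
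$$v(t)-t\le\ell(X)<u-\varepsilon\le v(-t)+t-\varepsilon.$$
Fix all random variables except $\bar b$, and regard $V=\min\{v(0),\,1+\max_\Omega f\}$ as a function of $\bar b$. It is nondecreasing, and its range has length at most $3+\|c\|_1$. The display implies $V(\bar b+t)-V(\bar b-t)\ge\varepsilon/2$. The integral of this difference over $\bar b\in\mathbb R$ is at most $2t(3+\|c\|_1)$. By Markov's inequality, the algorithm therefore continues with probability at most $CtH/\varepsilon$. For $t>\varepsilon/4$, this bound is trivial.

By (16) and the Cauchy–Schwarz inequality, the expected number of boxes bisected on this level is at most
$$CH^{(n+1)/2}\min\{1,\ \delta^2H/\varepsilon\}^{1/2}.$$
Summing over all levels completes the proof. □

## 7. Conclusion

In fixed dimension, small Gaussian affine perturbations remove two obstacles to the fast termination of SBB on problems with Lipschitz gradients. Feasibility verification by approximate active index sets fails only a bounded number of times in expectation. With second-order relaxations, the expected number of selected boxes per level is bounded as well. The resulting iteration count is logarithmic in $1/\varepsilon$, and its leading coefficient has the optimal dependence on the noise level.

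The results have limits. They concern the perturbed problem, whose optimal value need not be close to that of a degenerate unperturbed problem. They require second-order relaxations and so do not cover lower bounds from plain interval arithmetic. The constants grow at least exponentially with the number of branching variables, and we report no computational tests. We also do not know whether the additive term $\tau^{-n}\log(1/\tau)$ in Theorem 1 can be reduced to $\tau^{-n/2}\log(1/\tau)$.
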